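\documentclass[letterpaper,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\begin{document}

\title{Unstable attractors without symmetry in networks of
pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that unstable attractors do not require identical units.
For any concave potential function and any finite, strongly connected
transition graph without loops, we construct an \textit{open} set of
excitatory networks in which every trajectory converges to an unstable
periodic attractor and arbitrarily small perturbations cause switching
along the graph. All frequencies, weights, delays, and potential
functions may vary independently. The coupling can be arbitrarily weak
and the frequencies nearly equal, but the networks are specially
designed, with long delays and small tolerances. In contrast, for the
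logarithmic potential and almost all heterogeneous parameters, no
unstable period-one orbit is reached in finite time from a set of
positive measure.
\end{abstract}

\maketitle

A dynamical phenomenon can be expected in a physical system only if it
survives small errors in the parameters. This requirement is
particularly severe for \textit{unstable attractors}, which Timme,
Wolf, and Geisel \cite{TWG} discovered in networks of pulse-coupled
oscillators \cite{MS}. These periodic orbits attract a positive volume
of state space, and so are attractors in Milnor's sense \cite{Milnor},
although almost every small perturbation leads away from them. Their
existence has since been proved for open sets of homogeneous networks
\cite{AT,BES}. They can enclose one another with their basins
\cite{KT} and form closed switching networks, which have been proposed
as a means of computation \cite{NT}. In these results, however,
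parameters are varied for all units alike. The unstable direction is
the splitting of a synchronized cluster, and the cluster holds together
because its members are exactly identical. Numerical examples on
irregular graphs also rely on identical units \cite{Zou}. It was
anticipated from the outset that a general structural perturbation
might leave only non-attracting saddles \cite{TWG}.

In this Letter, we show that unstable attractors can survive
\textit{every} sufficiently small perturbation of the network. We
construct weakly coupled, nearly identical oscillators for which such
attractors capture the whole state space and switch according to a
prescribed graph. The construction uses long delays and firing patterns
with many spikes per period. We also show, for the potential function
of Ref.~\cite{TWG}, that the original mechanism, a finite-time collapse
onto an unstable period-one orbit, is destroyed by generic
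heterogeneity.

We consider the model of Ref.~\cite{TWG} with individual parameters.
Oscillator $i\in\{1,\ldots,N\}$ has a phase $\phi_i\in[0,1]$ with
$d\phi_i/dt=\omega_i$. At $\phi_i=1$ it emits a spike and is reset to
zero. A spike of $j$ reaches $i\neq j$ as a pulse after a delay
$\tau_{ij}>0$ and causes the jump
\begin{equation}
\phi_i\mapsto H_{ij}(\phi_i)
=U_i^{-1}\bigl(\min\{U_i(\phi_i)+\eps_{ij},1\}\bigr).
\end{equation}
The potential functions are $C^2$ on $[0,1]$, with $U_i'>0$,
$U_i''<0$, $U_i(0)=0$, and $U_i(1)=1$. Simultaneous pulses add, and
nothing that arrives at the instant of a spike is carried past the
reset. A spike is \textit{triggered} if a pulse arrives at that instant
and \textit{free} otherwise. A state consists of the phases and the
emission times of the finitely many spikes whose pulses are still
traveling; measure means Lebesgue measure in these coordinates. A
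trajectory converges to a periodic orbit if its spike times approach
those of the orbit, up to a common shift.

Let $V$ be a finite set and let $\sigma:V\times\{1,\ldots,d\}\to V$ be
a transition rule. We assume that $\sigma(v,b)\neq v$ and that the
graph with edges $v\to\sigma(v,b)$ is strongly connected.

\medskip\noindent
\textbf{Theorem 1.} \textit{For every such $\sigma$, every potential
function $U$, and every $\delta>0$, there are $N$ and a nonempty set of
all-to-all networks with
\[
|\omega_i/\omega_j-1|<\delta,\quad
\textstyle\sum_j\eps_{ij}<\delta,\quad
\|U_i-U\|_{C^1}<\delta,
\]
which is open in all $\omega_i,\eps_{ij},\tau_{ij}>0$ and, in the $C^1$
norm, in all $U_i$. Each of these networks has distinct periodic orbits
$\cA_v$, $v\in V$, with the following properties.}

\textit{(i) Every trajectory converges to some $\cA_v$, and the basin
of each $\cA_v$ contains a nonempty open set.}

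\textit{(ii) Each $\cA_v$ is linearly unstable: $d$ timing differences
that vanish on $\cA_v$ obey a smooth return map with a $d$-fold
eigenvalue $\lambda>1$.}

\textit{(iii) At any state of $\cA_v$ at which no pulse is being sent
or received, almost every sufficiently small perturbation leads to one
of the orbits $\cA_{\sigma(v,b)}$. Each of them attracts open sets of
arbitrarily small perturbations.}
\medskip

These networks therefore have no stable attractor. The fraction of
state space occupied by the basins of unstable attractors, called
$p_{\mathrm u}$ in Ref.~\cite{TWG}, is exactly one.

The idea is to replace several identical oscillators by \textit{one}
oscillator that is used several times. We let $K=d+1$ spikes circulate
in a loop through oscillators $S$ and $W$. Each spike in turn resets
$W$, which then receives a subthreshold reference pulse and fires
freely. Concavity amplifies any difference between the timings of the
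$K$ spikes. Equal timings remain equal for all parameter values,
because they pass through the same oscillator and the same connections.
A small controller detects large differences, updates $v$, and makes
the timings exactly equal again. The work lies in building all of this
from weak excitatory pulses, so that it starts correctly from every
initial state.

Besides $S$ and $W$, we use a pacemaker $P$, reference oscillators $Q$
and $R$, a selector $M$, and one oscillator for each gate of a circuit
of \textsc{nor} gates specified below. The circuit depends only on
$\sigma$, which fixes $N$. We choose the unit of time such that
oscillator $i$ fires $m_i$ times in a \textit{beat} of length about
one. The $m_i$ are distinct primes larger than $100N$, with ratios
within $\delta/2$ of one, and $m_W$ is the largest. Such primes exist
by the prime number theorem.

There is one small parameter $\kappa$, and we set $\eta=\kappa^2$. We
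describe a base network with $U_i=U$. All arguments apply to every
network whose parameters are within $\kappa^3$ of it, which gives the
open set. Constants in $O(\cdot)$ may depend on $U$, $\sigma$, and the
$m_i$, but not on $\kappa$, on the network in this neighborhood, or on
the trajectory. After a transient, which we discard, each oscillator
fires $O(1)$ times per unit time \cite{rate}.

We first lock all oscillators to $P$ through a \textit{backbone} of
connections with weights of order $\kappa$. All other weights will be
$O(\eta)$. Let $\psi=1/(2m_Pm_Q)$. For $i\neq P$ in the first line and
$i\neq P,Q$ in the second, we set
\begin{equation}
\begin{aligned}
\eps_{iP}&=\kappa, & \tau_{iP}&=s_i,\\
\eps_{iQ}&=w\kappa, & \tau_{iQ}&=s_i-s_Q+(k_i+\psi)/m_i .
\end{aligned}
\label{eq:backbone}
\end{equation}
Here $s_Q=s_R=s_W=0.1$. The gates in their order of evaluation,
followed by $S$ and $M$, have increasing $s_i\in[0.7,0.9]$, more than
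two free periods apart.

We take $k_i=0$ except for $i=W$. Of the $m_W$ open intervals
$(k/m_W,(k+1)/m_W)$ in $(0,1)$, at least $m_W-m_P+1\geq3$ contain no
multiple of $1/m_P$. By reflection symmetry, one of these has
$0<k<m_W/2$, and this $k$ is $k_W$. By coprimality, its endpoints are
not multiples of $1/m_P$ either.

The function $Z=1/U'$ is positive and strictly increasing. A
subthreshold pulse of weight $\eps=O(\kappa)$ advances a phase $\phi$
by $\eps Z(\phi)[1+O(\kappa)]$. With braces denoting the fractional
part, let
\[
A=\sum_{l=1}^{m_P-1}Z\Bigl(\frac{l}{m_P}\Bigr),\quad
B_k=\sum_{l=0}^{m_Q-1}
Z\Bigl(\Bigl\{\frac{k}{m_P}+\frac{l}{m_Q}+\psi\Bigr\}\Bigr).
\]
The arguments in $B_k$ are those in $B_0$, each increased by
$j/(m_Pm_Q)$ with $j=km_Q\bmod m_P$. They all lie in $[\psi,1-\psi]$,
and $B_k>B_0$ unless $m_P$ divides $k$. We fix $w,c>0$ such that
$wB_0+c<Z(0)$ and $c<w(B_k-B_0)$ for $0<k<m_P$. The frequencies are
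$\omega_P=m_P$, $\omega_Q=m_Q-\kappa(A+c)$, and otherwise
\begin{equation}
\omega_i=m_i-\kappa(A+wB_0+c).
\end{equation}

We claim that every trajectory has a sequence of times $t_n$,
consisting of every $m_P$th spike of $P$, such that \textit{the pulses
emitted at $t_n$ trigger all other oscillators for all large $n$}. We
call these triggered spikes \textit{markers}.

Since $P$ receives only $O(\eta)$ input, its interspike intervals are
$1/m_P+O(\eta)$. Suppose first that the claim holds for $Q$, and
consider $i\neq P,Q$. Let $\theta_n$ be the phase of $i$ plus its
number of past spikes minus $nm_i$, taken just before the pulse emitted
at $t_n$ arrives. During the next beat, the pulses from $P$ find $i$ at
the phases $\theta_n+l/m_P$, and those from $Q$ at
$\theta_n+\psi+l/m_Q$. This holds modulo one and up to $O(\kappa)$, and
by coprimality each residue $l$ occurs once.

If no pulse from $P$ triggers $i$, these pulses together advance it by
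at least $\kappa[Z(0)+A]+O(\kappa^2)$, because $Z$ increases. Hence
\begin{equation}
\theta_{n+1}-\theta_n\geq\kappa[Z(0)-wB_0-c]+O(\kappa^2).
\label{eq:drift}
\end{equation}
A pulse from $P$ can trigger $i$ only if $\theta_n=k/m_P+O(\kappa)$ for
an integer $k$. For any such $\theta_n$, exactly one pulse from $P$,
and none from $Q$, arrives near a spike of $i$. If $J\geq0$ is the jump
it causes, then
\begin{equation}
\theta_{n+1}-\theta_n=J+\kappa[w(B_k-B_0)-c]+O(\kappa^2).
\label{eq:dip}
\end{equation}
The exceptional pulse is the one emitted at $t_n$ precisely when $m_P$
divides $k$. Thus, until that pulse triggers $i$, the sequence
$\theta_n$ increases in steps bounded above and below by positive
multiples of $\kappa$.

It cannot pass an integer $\ell$. Indeed, if
$\ell-O(\kappa)\leq\theta_n\leq\ell$, then $\theta_n+J\leq\ell$, since
jumps stop at threshold. Equation (\ref{eq:dip}) gives
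\begin{equation}
\theta_{n+1}\leq\ell-c\kappa+O(\kappa^2),
\label{eq:lock}
\end{equation}
with equality if $i$ was triggered. So the pulse emitted at some $t_n$
triggers $i$. Because $0<c<Z(1)$, the one emitted at $t_{n+1}$ does so
too, and so on forever.

For $Q$, the same estimates hold with $w=0$ and with any spike of $P$
as $t_0$. By (\ref{eq:drift}) and (\ref{eq:lock}), some pulse from $P$
must trigger $Q$. We take its emission time as $t_0$, and
(\ref{eq:lock}) shows that $Q$ stays locked. This proves the claim. The
weaker input from $Q$ thus tells all oscillators which of the many
spikes of $P$ begins a beat.

The locked motion of the base backbone alone has period one, and we
call it the \textit{schedule}. In the full network, a spike scheduled
at time $s$ occurs in beat $n$ at $t_n+s+\eta x$, with an
\textit{offset} $x=O(1)$. For a gate, $S$, or $M$, the first spike
after the marker is its \textit{output}. For $W$, spikes number $k_W$
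and $k_W+1$ after the marker are its \textit{input} and
\textit{output}, and they bound its \textit{working interval}. The
output of $W$ is scheduled before time $0.7$.

We now add \textit{signal} connections with weights of order $\eta$.
Each pairs one scheduled spike of the sender with one of the receiver.
Its delay is the time between them in the schedule, plus a correction
of order $\eta$. We call the pulse of the paired spike
\textit{critical}. By coprimality, all other pulses on a signal
connection $j\to i$ stay at least $1/(m_im_j)-O(\kappa)$ away from the
spikes of $i$. Their effect on the offsets is therefore a constant, up
to $O(\kappa)$. Likewise, backbone pulses other than those causing
markers pass offsets on with errors $O(\kappa)$ \cite{lipschitz}.

Up to such errors, the offsets obey the following rules. A critical
pulse of weight $\eta a m_i/Z(1)$ is said to have \textit{strength}
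$a$. Suppose it arrives at offset $x$, before a spike that would occur
freely at offset $f$. It triggers that spike if $f-x\leq a$ and
otherwise moves it to $f-a$. A critical pulse that arrives just after
its paired spike advances the following spikes by $\varrho a$, where
\[
\varrho=Z(0)/Z(1)\in(0,1).
\]
A marker erases all earlier input. A critical pulse cannot preempt a
marker, because by (\ref{eq:lock}) the distance to threshold is then of
order $\kappa\gg\eta$.

The constants due to noncritical pulses do not depend on the delay
corrections, up to $O(\kappa)$. We may therefore fix the strengths
first, measure the offset of each receiving spike from a convenient
origin, and then use each correction to add any desired constant to an
arrival offset. The choices below leave margins of order one, so the
errors do not affect the conclusions.

\textit{The amplifier $W$.} The output of $S$ is paired with the input
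of $W$ that lies $K$ beats later, with strength $4$. We choose the
origin such that this input would occur freely at offset $2$. A pulse
arriving at $x\in(-2,2)$ triggers it. An earlier pulse moves it to
$-2$. A later pulse leaves it at $2$ and advances the output by
$4\varrho<4$. In all cases the output offset lies in $[-2,2]$.

\textit{The selectors $S$ and $M$.} A selector of scale $h$ has its
free output at offset $4h$ and receives three critical pulses. The
marker pulse of $R$ arrives at $-2h$ with strength $2h$. A signal
arrives at some $x\in[-h,h]$ with strength $4h$. A control pulse of
strength $5h/\varrho$ is paired with the marker of the selector. We say
that a pulse paired with a marker carries the bit 1 if it arrives
strictly after the marker, and the bit 0 otherwise.

With control bit 0, the pulse from $R$ moves the free output to $2h$,
and the signal then triggers it. With control bit 1, the free output
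moves to $-h$, so the pulse from $R$ triggers it. For $S$ we take $h=2$
and the output of $W$ as signal. Its output offset then lies in
$[-4,2]$. For $M$ we take $h=4$ and the output of $S$ as signal. Its
output offset lies in $[-8,2]$.

\textit{The pacemaker $P$.} The output of $M$ is paired with the spike
of $P$ at $t_{n+1}$, with strength $a=20/(1-\varrho)$. We place the
free offset of that spike at $a-10=10+\varrho a$. If the previous
critical pulse arrived after $t_n$, the free offset is $10$ instead. In
both cases a pulse arriving in $[-8,2]$ triggers $P$. Hence $M$ ends
every beat, and the length of a beat differs from a fixed value by at
most $[8+O(\kappa)]\eta$.

\textit{The gates.} The inputs of a gate are paired with its marker and
have strength $20/\varrho$. Its output offset is $0$ if all input bits
are 0, and at most $-20$ otherwise. On connections from a gate to
another gate or a selector we add the constant $10$. The output thus
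arrives at offset $10$ and carries 1, or arrives at $-10$ or earlier
and carries 0. This is a \textsc{nor} gate. The same holds for a
connection into the next beat, because the margin $10$ exceeds the
variation $8$ of the beat length. Such connections store bits, each of
which we feed into a single gate. The gates can consequently implement
any finite-state machine that takes one step per beat.

Two of the gates are comparators. Their only signal input is the output
of $S$ from $K$ beats earlier, and their delays are fixed below. The
machine has states $(b,v,\mu)$ with $v\in V$ and a mode
$\mu\in\{\text{run},\text{wait},\text{reset}\}$. The counter $b$ cycles
through $1,\ldots,K$, and one such cycle is a \textit{round}. Unused
bit patterns are read as one fixed state. The rules are as follows.
\begin{itemize}
\item $M$ receives control bit 1 exactly when $b\neq K$, and $S$
exactly when $\mu=\text{reset}$.
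\item If $\mu=\text{run}$, $b\leq d$, and the comparators raise an
alarm, then $v$ becomes $\sigma(v,b)$ and $\mu$ becomes wait.
\item At the end of a round, wait becomes reset and reset becomes run.
\end{itemize}

All remaining connections have base weight zero, and hence weights in
$(0,\kappa^3)$ in the open set. We give them delays below one for
which, in the limit $\kappa\to0$, no pulse arrives at a spike of the
receiver or in the closed working interval of $W$. This is possible
because every sender fires less often than $W$. For the same reason, no
noncritical pulse from $S$ arrives in that interval. By the choice of
$k_W$, none from $P$ does. By (\ref{eq:backbone}), exactly one pulse
from $Q$ does, namely its marker pulse, at a phase close to $\psi$.

We can now derive the return map. The estimates above serve only to
establish which pulse triggers which spike. The following relations are
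\textit{exact} for every network in the open set.

Let $Y_{r,b}$ be the time from the start of beat $b$ of round $r$ to
the output of $S$ in that beat, and let
\begin{equation}
z_{r,b}=Y_{r,b}-Y_{r,K}.
\end{equation}
A beat with $b\leq d$ ends by way of $R$ and $M$, so its length is
$L=\tau_{RP}+\tau_{MR}+\tau_{PM}$. The last beat ends by way of $S$ and
$M$, so its length is $Y_{r,K}+\tau_{MS}+\tau_{PM}$. Measured from the
start of beat $b$ of round $r+1$, the critical pulse from $S$ therefore
reaches $W$ at time
\[
\alpha+z_{r,b},\qquad \alpha=\tau_{WS}-dL-\tau_{MS}-\tau_{PM}.
\]
We choose the base value of $\tau_{WS}$ such that $\alpha$ corresponds
to offset zero. In the same way, we let this spike reach the two
comparators at offsets $z_{r,b}/\eta\pm1$. They raise an alarm when
their input bits agree. There is always an alarm if
$|z_{r,b}|\geq3\eta/2$ and never one if $|z_{r,b}|\leq\eta/2$.

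In a run round without an alarm, $W$ is thus reset at time
$\alpha+z_{r,b}$ of every beat. It receives the marker pulse of $Q$ at
time $\gamma=\tau_{QP}+\tau_{WQ}$, fires freely, and triggers $S$. This
gives $Y_{r+1,b}=G(z_{r,b})$ with
\begin{equation}
G(z)=\tau_{SW}+\gamma+
\frac{1-H_{WQ}\bigl(\omega_W(\gamma-\alpha-z)\bigr)}{\omega_W}.
\end{equation}
Since $z_{r,K}=0$, we obtain
\begin{equation}
z_{r+1,b}=G(z_{r,b})-G(0),\qquad b=1,\ldots,d.
\label{eq:map}
\end{equation}
Perturbing the network changes the function $G$, but it cannot move the
fixed point $\boldsymbol z=\mathbf0$. With
$\phi_*=\omega_W(\gamma-\alpha)$, the eigenvalue at this point is
\begin{equation}
\lambda=G'(0)=\frac{U_W'(\phi_*)}{U_W'(H_{WQ}(\phi_*))}>1
\label{eq:lambda}
\end{equation}
by concavity. For the same reason $G'>1$ on the whole compact interval
$|z|\leq2\eta$. Every nonzero $z_b$ therefore grows geometrically until
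an alarm occurs.

In a reset round, on the other hand, $R$ triggers $S$ in every beat.
Then
\begin{equation}
Y_{r,1}=\cdots=Y_{r,K}=\tau_{RP}+\tau_{SR},
\label{eq:funnel}
\end{equation}
so that $\boldsymbol z_r=\mathbf0$ exactly. Again this holds for all
parameters, because the same two connections are used $K$ times.
Equations (\ref{eq:map}) and (\ref{eq:funnel}) show that \textit{every}
trajectory reaches the run mode with $\boldsymbol z=\mathbf0$ in finite
time. It then stays there with a constant value of $v$.

From then on, all bits and all triggered spikes repeat with the period
$T=dL+G(0)+\tau_{MS}+\tau_{PM}$. To treat the free spikes, compare two
such trajectories with the same $v$, aligned at the start of a round.
Their triggered spikes coincide, and corresponding pulses fall into
corresponding interspike intervals. The time of a free spike depends on
the arrival times of the pulses since that oscillator was last
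triggered, with Lipschitz constant $O(\kappa)$ \cite{lipschitz}. Each
discrepancy between the trajectories is thus at most $O(\kappa)$ times
the largest discrepancy in the preceding $K+3$ time units, and the
discrepancies decay geometrically.

Comparing a trajectory with its own shift by $T$ shows that it
converges to a periodic spike pattern. This pattern is an orbit,
because all threshold conditions hold with uniform margins. Comparing
two trajectories shows that the orbit depends only on $v$, and we call
it $\cA_v$. Different $v$ give different stored bits and hence
different orbits. This proves the convergence in (i), and
(\ref{eq:map}) and (\ref{eq:lambda}) prove (ii).

It remains to determine the basin structure near $\cA_v$. On this orbit
all threshold conditions are strict, and only the triggering pulse
arrives at the instant of a spike. A sufficiently small perturbation
between events therefore preserves all triggers and bits for the next
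few rounds, with spike times depending continuously on it. The locking
persists by (\ref{eq:lock}), and the exact relations then hold again.
If the resulting $\boldsymbol z$ vanishes, the trajectory returns to
$\cA_v$. Otherwise it converges to $\cA_{\sigma(v,b)}$, where $b$ is
the beat of the first alarm.

At any instant, the $b$th circulating spike is traveling from $S$ to
$W$, traveling from $W$ to $S$, or represented by the phase of $W$ in
its working interval. In each case it corresponds to one coordinate of
the state. For $b\leq d$, changing this coordinate changes the
resulting $z_b$ strictly monotonically. It leaves the other components
unchanged, since $M$ ignores $S$ in beat $b$. By Fubini's theorem, the
perturbations that give $\boldsymbol z=\mathbf0$ form a null set.

Changing this coordinate alone, by an arbitrarily small amount, causes
an alarm in beat $b$ after finitely many rounds. By continuity, all
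nearby perturbations cause an alarm in beat $b$ while the other
components are still below $\eta/2$. This proves (iii). At least one
orbit $\cA_v$ exists, because every trajectory converges to one. By
(iii) and strong connectivity, all of them exist and their basins
contain open sets. This completes the proof of Theorem~1.

In particular, an arbitrarily small kick to the phase of $W$ during its
working interval in beat $b$ selects the transition $v\to\sigma(v,b)$.
The network is a finite automaton whose inputs have no minimal
amplitude, although its components need not be matched. It has six
oscillators more than its circuit has gates. Addition of $\pm1$ modulo
$2^p$ needs $O(p)$ gates, so the number of attractors in one closed
switching network can grow exponentially with $N$.

We finally turn to period-one orbits, on which every oscillator fires
exactly once per period. The attractors analyzed in Ref.~\cite{TWG} are
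of this kind and are reached in finite time.

\medskip\noindent
\textbf{Theorem 2.} \textit{Let
$U_i(\phi)=\beta^{-1}\ln[1+(e^\beta-1)\phi]$ with a fixed $\beta>0$,
and fix any directed graph of connections. For almost all positive
frequencies, weights, and delays, every period-one orbit that is
reached in finite time from a set of positive measure is stable. More
precisely, all sufficiently small perturbations applied between events
return to it in finite time.}
\medskip

To prove this, let $a=1/(e^\beta-1)$, $\rho_i=1/\omega_i$, and
$q_{ij}=e^{\beta\eps_{ij}}$. The variable $\xi_i=\rho_i(\phi_i+a)$
grows at unit speed from $a\rho_i$ to $(a+1)\rho_i$, and a subthreshold
pulse multiplies it by $q_{ij}$. For almost all parameters, the numbers
$\rho_i,q_{ij},\tau_{ij}$ are algebraically independent over
$\mathbb Q(a)$, and we assume this.

For a given order of events, each spike time is an affine function of
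the initial $\xi_i$ and emission times. Its coefficients are integer
polynomials in $\rho_i,a\rho_i,q_{ij},\tau_{ij}$. There are countably
many finite orders of events, so one of them leads onto the orbit from
a set of positive measure. On this set, a difference of two spike times
on the orbit takes only countably many values. Being affine, it is
constant. The period $T$ and all lags between spikes are therefore
polynomials in the parameters, and every polynomial relation among them
is an identity.

Suppose that oscillator $i$ meets the threshold exactly, either freely
or at the beginning or end of an untruncated jump. Setting all $q$
equal to one in this relation gives $T|_{q=1}=\rho_i$. Next, choose one
triggering connection for each triggered oscillator. A cycle of chosen
connections gives $kT=\sum\tau_{ij}$, summed over the cycle, with a
positive integer $k$. The integer coefficients of $T$ force $k=1$. Any
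two of these relations, for different oscillators or cycles, contradict
each other. Following the chosen connections backwards, we thus find
either one cycle and no free oscillator, or one free oscillator and no
cycle. In both cases all triggers are strict.

Call the free oscillator, or one member of the cycle, the root. Each
spike of $j$ follows a spike of the root by a sum $D_j$ of chosen
delays. A pulse on any other connection $j\to i$ cannot coincide with a
spike of $i$. That would make $D_j+\tau_{ij}-D_i$ an integer multiple
of $T$, and at $q=1$ nothing cancels $\tau_{ij}$. Small perturbations
therefore preserve all triggers over any fixed time. For a cycle, $k=1$
means that each spike of the root causes its next one exactly a time
$T$ later, which proves the assertion.

For a free root $i$, the pulse from $j$ arrives at time
$D_j+\tau_{ij}-k_jT$ after its reset, with an integer $k_j\geq0$. Let
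$c_j$ be $q_{ij}-1$ times the product of the factors $q_{il}$ of the
later pulses, and let $\Pi=\prod_jq_{ij}$. The threshold condition
reads
\[
\Bigl(1-\sum_jk_jc_j\Bigr)T
=(a+1-a\Pi)\rho_i-\sum_jc_j(D_j+\tau_{ij}).
\]
No $D_j$ contains a delay into the root. Comparing the coefficients of
$\tau_{il}$, where $l$ sends the last pulse, shows that the polynomial
$1-\sum_jk_jc_j$ divides $q_{il}-1$. As it equals one at $q=1$, it is
constant, and so all $k_j$ vanish. Every pulse that the root receives
thus descends from its own latest spike. After a finite time its
interspike intervals are again exactly $T$, and all other spikes
follow. This proves Theorem~2.

Several ingredients of the construction have predecessors. Finite
automata have long been built from model neurons, also with information
carried by spike times \cite{logic}. Heterogeneous networks can be
designed to exhibit prescribed stable or unstable spike patterns
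\cite{design}, and directed graphs can be realized as heteroclinic
networks of flows with invariant subspaces \cite{AP}. A single
nonlinear element with a delay line is used in experiments to imitate a
network of identical nodes \cite{multiplex}. Here such reuse is
organized by the oscillators themselves. It provides both the unstable
fixed point of (\ref{eq:map}) and the exact collapse (\ref{eq:funnel})
onto it. The picture of a saddle fed by a remote collapse is that of
Refs.~\cite{TWG,AT}.

Theorem~1 asserts the existence of an open set and does not say that
this set is large. Its width depends on $U$, $\sigma$, and $\delta$,
and the delays span many free periods. Perturbations are allowed within
the pulse-coupled model, whose total reset is essential (cf.\
Ref.~\cite{KT}). We make no claim about randomly drawn networks, or
about the limit of $p_{\mathrm u}$ for large homogeneous ones.
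Theorem~2 leaves open whether an unstable period-one orbit of a generic
network can attract a positive volume asymptotically.

In summary, we have constructed open sets of heterogeneous
pulse-coupled networks in which all attractors are unstable and the
switching among them is prescribed. To our knowledge, these are the
first unstable attractors shown to withstand independent perturbations
of all units and connections. The exact coincidence on which an
unstable attractor depends need not be built into the parameters. The
network can produce it by sending different spikes along the same path.

\begin{thebibliography}{99}
\bibitem{rate} Between two spikes the potential $U_i(\phi_i)$ must gain
one, and it drifts at a rate of at most $\omega_iU_i'(0)$. The number
of spikes of $i$ in a unit time interval is therefore at most
$C+\sum_j\eps_{ij}n_j$. Here $C=O(1)$, and $n_j$ counts the spikes of
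$j$ in the unit interval that lies $\tau_{ij}$ earlier. Since the
delays are positive and $\sum_j\eps_{ij}<1/2$, these counts are finite,
eventually fall below $3C$, and then remain there.
\bibitem{lipschitz} For a subthreshold pulse,
$H_{ij}'(\phi)=U_i'(\phi)/U_i'(H_{ij}(\phi))=1+O(\kappa)$. A phase
difference is thus passed on with a factor $1+O(\kappa)$, and shifting
the pulse by a time $\Delta$ changes the later phase by
$O(\kappa\Delta)$, provided that the pulse does not cross a spike of
the receiver. Simultaneous subthreshold jumps commute, so no
discontinuity arises when two pulses change their order. There are
$O(1)$ pulses per beat.
\end{thebibliography}

\end{document}
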